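# Time–Memory Tradeoffs for Distance Covariance on Presorted Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $O(n\log n)$ algorithm of Huo and Székely for the distance covariance of two real variables sorts each variable and then uses $O(n)$ words of working memory. We ask how much memory an exact computation needs when the sorted data are supplied in read-only form. With $M\le n$ words, the time needed to output the partial sums on which their algorithm is built, or the $n$ jackknife values of their statistic, is $n^{3/2}/\sqrt M$ up to logarithmic factors. The lower bound is unconditional. It holds for randomized algorithms, on the ranks of independent variables, and whatever has been precomputed from each variable separately. For these tasks, nearly linear time therefore requires nearly linear memory. The statistic alone is provably easier: we compute it in $O(n\log n)$ time with two passes and $O(\sqrt n)$ words. This memory is optimal up to logarithmic factors among nearly linear time algorithms that read the sorted data sequentially, with polylogarithmically many cursors.

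## 1. Introduction

Distance covariance (Székely, Rizzo and Bakirov 2007) is defined through all pairwise distances in a sample. For two real variables, Huo and Székely (2016) reduced the time needed to compute it from $O(n^2)$ to $O(n\log n)$. Chaudhuri and Hu (2019) obtained the same bound by merge sorting. Both methods use $O(n)$ words of working memory. With only $M$ words, applying either method to all pairs of blocks takes time of order $n^2/M$, apart from a logarithm.

Sorting alone requires a time–memory product of order $n^2$ (Borodin and Cook 1982; Beame 1991). But sorting involves one variable at a time, and its result can be reused. In feature screening (Li, Zhong and Zhu 2012) one response meets thousands of covariates, and in a matrix of distance correlations every variable meets every other. The work that must be repeated is the work that involves both variables. We therefore give the sorted data for free and study what remains.

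The table gives our bounds on time with $M$ words, omitting logarithmic factors.

| Exact output | Upper bound | Lower bound | Access allowed in the lower bound |
|---|---|---|---|
| All partial sums, or all jackknife values ($M\le n$) | $n^{3/2}/\sqrt M$ | $n^{3/2}/\sqrt M$ | Random access to arbitrary indexes of the separate variables |
| The statistic ($M\le\sqrt n$) | $n^{3/2}/M$ | $n^{3/2}/M$ | One cursor on the two sorted lists |

The first row places the central subroutine of Huo and Székely at one end of an optimal tradeoff curve. The second shows that avoiding its $n$ outputs reduces the memory from $n$ to $\sqrt n$, with no increase in the order of the running time. For several cursors we prove a weaker tradeoff with the same threshold $\sqrt n$. We do not prove a lower bound for the statistic alone under random access.

We know of no earlier tradeoff for these problems when both orders are given. Van der Hoog et al. (2026) study the time complexity of geometric problems on such input. Ajtai et al. (2002) show that counting inversions exactly in a single stream needs linear memory.

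Our first lower bound cuts a computation into stages, following Borodin and Cook (1982). Each stage is treated as a communication protocol, as in Beame, Tompa and Yan (1994) and the discrepancy method of Klauck (2004). The difficulty is that our outputs are strongly related, since the value at one observation is cheap to update to a nearby one. We show that, in a random sample, most linear combinations of any $k$ centrally located outputs nevertheless need about $\sqrt{kn}$ bits of communication, once $k$ exceeds a power of $\log n$. A square root arises for a similar reason in Abrahamson's (1991) bound for matrix multiplication. Our second lower bound uses the trace method for multihead machines and branching programs (Dúriš and Galil 1984; Karchmer 1986; Borodin, Razborov and Smolensky 1993).

Section 2 recalls the statistic and specifies the models. Section 3 gives two reformulations. Algorithms are in Section 4, lower bounds in Section 5, and final remarks in Section 6. The appendices contain the algorithmic steps and the proofs of the lemmas.

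## 2. A Review of the Statistic and the Models of Computation

Logarithms are to base 2. Let $(x_i,y_i)$, $1\le i\le n$, be real observations with no ties in either coordinate, where $n\ge5$. Put $a_{ij}=|x_i-x_j|$ and $b_{ij}=|y_i-y_j|$. A dot denotes summation over an index. With
$$P=\sum_{i,j}a_{ij}b_{ij},\qquad Q=\sum_i a_{i\cdot}b_{i\cdot},$$
the unbiased estimator of squared distance covariance (Székely and Rizzo 2014), in the form derived by Huo and Székely, is
$$\Omega_n=\frac{P}{n(n-3)}-\frac{2Q}{n(n-2)(n-3)}+\frac{a_{\cdot\cdot}b_{\cdot\cdot}}{n(n-1)(n-2)(n-3)}.\tag{2.1}$$
The *jackknife value* $\Omega_{n-1}^{-i}$ is the same statistic with observation $i$ deleted.

Huo and Székely obtain $P$ from the partial sums
$$\gamma_i(\{c_j\})=\sum_{j\ne i}c_j\,\mathrm{sgn}(x_i-x_j)\,\mathrm{sgn}(y_i-y_j),\qquad 1\le i\le n.$$
Their dyadic updating scheme finds $\sum_{j:\,x_j<x_i,\,y_j<y_i}c_j$ for all $i$ in $O(n\log n)$ time and $O(n)$ words. By reflection it gives the sums over all four open quadrants at each observation. We call these the *quadrant sums*.

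The *record* of observation $i$ consists of $i$, $x_i$, $y_i$, their two ranks, $a_{i\cdot}$ and $b_{i\cdot}$. Each field depends on at most one of the two variables. *Presorted data* are two read-only lists of the records, one in order of $x$ and one in order of $y$. Output is write-only, and neither input nor output counts as working memory. In our algorithms a word holds an index or a real number, and arithmetic has unit cost.

The lower bounds use the *null rank sample*, in which $x$ and $y$ are independent uniform permutations of $\{1,\dots,n\}$. This is the law of the ranks in an i.i.d. sample of two independent continuous variables. On such input our algorithms need only words of $O(\log n)$ bits. Moreover $a_{i\cdot}=\rho(x_i)$ and $b_{i\cdot}=\rho(y_i)$, where
$$\rho(u)=\sum_{l=1}^n|u-l|,\qquad \rho(u+1)-\rho(u)=2u-n.\tag{2.2}$$

A *program with $S$ bits of memory* is a machine with at most $2^S$ states, where $S$ is an integer. Its transition rule is arbitrary and may depend on $n$, so internal computation is free. We consider two kinds of access.

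**Definition 2.1.** An *indexed program* has random access to two bit strings of any length. One is an arbitrary fixed function of the vector $x$, and the other of the vector $y$. Each step reads one bit or prints one pair $(i,\text{value})$. To succeed, the program must print the correct value once for each $i$, in any order.

This model includes random access to presorted rank data. If the strings hold $x,x^{-1}$ and $y,y^{-1}$, any entry of either list is recovered by reading $O(\log n)$ bits.

**Definition 2.2.** A *cursor program* has $H$ cursors on the two sorted lists, with positions determined by its state. A step reads the records under the cursors, changes the state, and may move one cursor. The step costs 1 if the move is by at most one position, and $\sqrt n$ if it is a jump to any other position in either list. The halting state determines the answer.

In particular, a pass over either list costs $O(n)$.

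A randomized program is a random choice among deterministic programs obeying the same resource bounds. This covers coins tossed during a run of polynomial length, at the price of an $O(\log n)$-bit step counter. Since the input distribution is fixed, averaging lets us assume in the proofs that programs are deterministic.

## 3. Two Reformulations

The first reformulation writes a jackknife value as a single sum over the sample, apart from marginal quantities and one number common to all $i$.

**Lemma 3.1.** Let $G=(n-3)P-2Q$ and
$$L_i=\sum_j\big[(n-2)a_{ij}b_{ij}-a_{ij}b_{j\cdot}-a_{j\cdot}b_{ij}\big].$$
Then
$$(n-1)(n-3)(n-4)\,\Omega^{-i}_{n-1}=G-2L_i+2a_{i\cdot}b_{i\cdot}+\frac{(a_{\cdot\cdot}-2a_{i\cdot})(b_{\cdot\cdot}-2b_{i\cdot})}{n-2}.\tag{3.1}$$

The second describes local changes to a rank sample. To *switch* a pair of observations is to exchange their $y$-values. The *box* of the pair is the axis-parallel rectangle with the two observations at opposite corners. Switching leaves the box unchanged.

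**Lemma 3.2.** On a rank sample, $F=n(n-1)(n-2)(n-3)\Omega_n$ is an integer. Fix disjoint pairs of observations, and let binary variables indicate which of them are switched. Then $F$ is a multilinear polynomial of degree at most two in these variables. The product of two variables has coefficient $\pm8(n-1)(n-2)$ times the area common to the two boxes.

Both lemmas are proved in Appendix B.

## 4. Fast Algorithms with Little Memory

The algorithms combine the dyadic scheme with the familiar division of rank space into strips.

**Theorem 4.1.** Let $1\le M\le n$. With random access to presorted data, all $n$ jackknife values can be output in time $O(n^{3/2}M^{-1/2}\log 2M)$ using $O(M)$ words. The same holds for all $\gamma_i(\{c_j\})$, provided $c_j$ is computable from record $j$ in constant time.

*Proof.* Algorithm 1 in Appendix A delivers the quadrant sums of each observation, for any fixed number of weight sequences. It visits $O(n/M)$ cells and forms $O(n/M)$ batches. A visit scans $O(\sqrt{nM})$ records. A batch requires $O(\sqrt{n/M})$ calls of the dyadic scheme, each on at most $2M$ records. This gives the stated time and memory.

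Each $\gamma_i$ is a signed sum of quadrant sums. Within a quadrant the signs of $x_i-x_j$ and $y_i-y_j$ are fixed. There, $a_{ij}b_{ij}$ and the summand of $L_i$ expand into boundedly many products of a function of record $i$ and a function of record $j$. One run of Algorithm 1 thus accumulates $P$, and one scan gives $Q$, $a_{\cdot\cdot}$ and $b_{\cdot\cdot}$. A second run produces each $L_i$, and (3.1) gives the jackknife value. ∎

When only $\Omega_n$ is wanted, the contributions of one observation never have to be brought together. This permits a larger saving.

**Theorem 4.2.** Let $q=\lceil\sqrt n\rceil$ and $1\le M\le q$. On presorted data, $\Omega_n$ can be computed with $O(M)$ words in $2\lceil q/M\rceil$ forward passes and time $O(n^{3/2}M^{-1}\log2M)$. In particular, one pass over each list, $O(n\log n)$ time and $O(\sqrt n)$ words suffice.

*Proof.* Algorithm 2 divides the $x$-list into slabs. A pair within one slab is counted exactly once, in the pass of step 2 that stores its left member. A pair in different slabs is counted exactly once, in the pass of step 3 whose group contains its left member. The accumulated sum is therefore $P/2$. Each pass takes $O(n\log2M)$ time and $O(M)$ words, and the remaining terms of (2.1) are sums over records. ∎

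## 5. Lower Bounds

Throughout this section $n$ is sufficiently large. The lemmas are proved in Appendix B.

### 5.1 Partial Sums and Jackknife Values

Suppose $\log n\le S\le cn/\log^3n$, where $c>0$ is a small absolute constant. Set
$$r=30S,\qquad k=\lceil5r\log n\rceil,\qquad m=\lfloor\sqrt{kn}/5\rfloor,\qquad\eta=10^{-3}.$$
For $c$ small enough,
$$80k\log n\le\eta m,\qquad m=O(n/\log n).\tag{5.1}$$

A set of $k$ ranks is *spread* if the gaps between its consecutive elements sum to at least $m$ after the $r$ largest gaps are discarded. An observation is *central* if both its ranks lie in $(n/4,3n/4]$. A *rectangle* is an event of the form $\{x\in\mathcal A,\ y\in\mathcal B\}$.

**Lemma 5.1.** With probability at least $1-1/n$, every $k$ observations of the null rank sample have spread $x$-ranks or spread $y$-ranks.

The next lemma is the main estimate. It says that a rectangle, unless it is very small, does not allow the outputs of such observations to be predicted.

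**Lemma 5.2.** Let $\mathcal R$ be a rectangle on which both ranks of $k$ specified observations $i_1,\dots,i_k$ are constant. Suppose these observations are central, and their ranks are spread in at least one coordinate. For the null rank sample and any numbers $z_1,\dots,z_k$,
$$\Pr(\mathcal R,\ L_{i_j}=z_j\text{ for all }j)\le e^{-2r/9}\Pr(\mathcal R)+2^{-\eta m}.$$
The same holds with $\gamma_{i_j}(\{1\})$ in place of $L_{i_j}$.

**Theorem 5.3.** There are absolute constants $c,c'>0$ with the following property. Let an indexed program have $S$ bits of memory, where $\log n\le S\le cn/\log^3n$, and read at most $R$ bits. Suppose that, with probability at least $1/2$ on the null rank sample, it outputs all $\Omega_{n-1}^{-i}$ exactly. Then
$$R^2S\ge\frac{c'n^3}{\log n}.$$
The same holds if it outputs all $\gamma_i(\{1\})$.

*Proof.* We treat the jackknife values. For the partial sums, omit every reference to $G$.

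Put $h=\lfloor\eta m/2\rfloor$. Cut the run into stages, ending a stage when it has read $h$ bits, printed $10k$ pairs, or halted.

Fix a state and a possible value $G_0$ of $G$. Run one stage from that state on a null rank sample. The sequence of bits read determines the printed pairs. The inputs giving a particular sequence form a rectangle, because each bit depends on $x$ alone or on $y$ alone. Refine this partition by the two ranks of every printed observation. We obtain a partition into at most $2^hn^{20k}$ rectangles.

Consider a part on which at least $k$ distinct central observations are printed, and on which the first $k$ of them are spread in some coordinate. If the printed values are correct and $G=G_0$, then (3.1) prescribes $L_i$ for these $k$ observations. Apply Lemma 5.2 and sum over all such parts. The probability of lying in one of them, with correct values and $G=G_0$, is at most
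$$e^{-2r/9}+2^{h+20k\log n-\eta m}\le e^{-2r/9}+2^{-\eta m/4}\le2^{1-9S},$$
by (5.1).

The number $G$ is an integer with $|G|\le n^5$. Hence there are at most $2^Sn^6\le2^{7S}$ choices of the state and $G_0$, and the union of the events just bounded has probability at most $2^{1-2S}=o(1)$. Together with Lemma 5.1, this shows that the event that the actual run succeeds and some stage prints $k$ central observations has probability $o(1)$.

The number of central observations is hypergeometric, with mean $n/4+O(1)$ and variance $O(n)$. It is thus at least $n/5$ with probability $1-o(1)$. So some successful run prints at least $n/5$ central observations, with fewer than $k$ in each stage. That run has at most $R/h+n/(10k)+1$ stages. Therefore
$$R\ge h\Big(\frac n{10k}-1\Big).$$
The right side is of order $n^{3/2}/\sqrt k$, and $k=O(S\log n)$. ∎

**Corollary 5.4.** An algorithm that solves either problem on presorted null rank samples with probability at least $1/2$, using $M$ words of $O(\log n)$ bits, needs time at least a constant multiple of $n^{3/2}/(\sqrt M\log^2n)$.

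*Proof.* Time $T$ gives $R=O(T\log n)$, and we may take $S$ of order $M\log n$. If $S\le cn/\log^3n$, apply Theorem 5.3. Otherwise $M$ is at least a constant multiple of $n/\log^4n$, and the claim follows from $T\ge n$. ∎

Theorem 4.1 is thus optimal within a factor $O(\log^3n)$ for every $M$. With $O(\sqrt n)$ words, the jackknife values need time $n^{5/4}$ up to logarithms, while $\Omega_n$, which is their average, takes $O(n\log n)$.

### 5.2 The Statistic Alone

Put $\ell=\lfloor\sqrt n\rfloor$, and divide the first $\ell^2$ positions of each list into $\ell$ slabs of $\ell$ consecutive positions. A *selection of size $d$* consists of slabs $X_1<\dots<X_{4d}$ of the $x$-list and $Y_1<\dots<Y_{4d}$ of the $y$-list. Selected slabs are *odd* or *even* according to these subscripts.

An event is *separated* by the selection if it is the intersection of two events, one determined by the list entries outside the even slabs and the other by the entries outside the odd slabs.

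**Lemma 5.5.** There is an absolute constant $c_1>0$ such that the following holds for the null rank sample. If $\mathcal E$ is separated by a selection of size $d\ge n^{1/4}$, then for every number $z$,
$$\Pr(\mathcal E,\ \Omega_n=z)\le\tfrac14\Pr(\mathcal E)+2^{-c_1d^2}.$$

**Theorem 5.6.** There is an absolute constant $c_2>0$ with the following property. Let a program with $H$ cursors have $S\ge\log n$ bits of memory and cost at most $T$, where $T\ge n$. If it computes $\Omega_n$ exactly with probability at least $1/2$ on the null rank sample, then
$$H^4T^3S\ge c_2n^{7/2}.$$
If $H=1$, then $TS\ge c_2n^{3/2}$.

*Proof.* End a stage after $\ell$ steps, after a jump, or at halting, whichever comes first. There are at most $W=\lfloor T/\ell\rfloor+1$ stages. The *trace* of a run lists the states at the starts of its stages and the halting state. There are at most $2^{S(W+1)}$ traces, and each determines the answer.

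During a stage, a cursor reads only positions within distance $\ell-1$ of its starting position. Say that the stage *touches* the slabs meeting these positions. They number at most three consecutive slabs per cursor, and they are determined by the trace.

Suppose that for each trace we can find a selection of size $d\ge n^{1/4}$ such that no stage touches two selected slabs. The trace occurs exactly when each stage, started in its listed state, ends in the next listed state. This event is separated by the selection. Summing Lemma 5.5 over the traces bounds the success probability by $\frac14+2^{S(W+1)-c_1d^2}$. Hence
$$S(W+1)\ge c_1d^2-2.\tag{5.2}$$

For $H=1$, select among the slabs whose numbers are multiples of three, with $d=\lfloor\ell/12\rfloor$. Since $W+1=O(T/\sqrt n)$, inequality (5.2) gives $TS\ge c_2n^{3/2}$.

For general $H$, join two slabs if some stage touches both. This graph has at most $5H^2W$ edges. Put $D=20H^2W/\ell$. At most $\ell/2$ slabs have degree greater than $D$, so each list has at least $\ell/2$ slabs of degree at most $D$. Choose among these greedily. Each choice excludes at most $D+1$ slabs, so we obtain a selection without edges of size
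$$d=\Big\lfloor\frac{\ell}{16(D+1)}\Big\rfloor.$$
The quantity inside the floor is of order $n^{3/2}/(H^2T)$. If $H^4T^3S<c_2n^{7/2}$, then
$$\frac{n^3}{H^4T^2}>\frac{TS}{c_2\sqrt n}\ge\frac{\sqrt n}{c_2}.$$
For small $c_2$, this ensures $d\ge n^{1/4}$ and contradicts (5.2). ∎

The bound for one cursor matches Theorem 4.2 up to logarithms. In particular, the least possible product of the number of passes and the bits of memory lies between constant multiples of $\sqrt n$ and $\sqrt n\log n$. If $H$ and $T/n$ are bounded by powers of $\log n$, the memory must still be at least $\sqrt n/\log^{O(1)}n$.

## 6. Conclusion

The linear working memory used by Huo and Székely is necessary, up to logarithms, for producing their partial sums or the jackknife values exactly in nearly linear time. No preprocessing of the separate variables changes this. For the statistic alone, presorting reduces the working memory to $O(\sqrt n)$ words, and sequential algorithms can save at most further logarithmic factors.

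It remains open whether random access to presorted data allows $\Omega_n$ to be computed in nearly linear time with $n^{1/2-\varepsilon}$ words. Our lower bounds also make no claim about approximate computation.

## Appendix A. Algorithms

**Algorithm 1: Quadrant sums with $O(M)$ words.**

**Inputs:** Presorted data and a fixed number of weight sequences computable from the records.
**Outputs:** The quadrant sums of every observation, delivered one batch at a time.

1. Cut each list into strips of $\lceil\sqrt{nM}\rceil$ records, the last possibly shorter. A *cell* is the intersection of an $x$-strip and a $y$-strip, and its *cross* is their union. The records outside the cross form four corner regions.
2. Visit the cells row by row in alternating directions, so that successive cells are adjacent. Maintain the total weights of the four corner regions. Initialize them by one scan. At each move, update them by scanning the old and new crosses, since no other record changes region.
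3. At each cell, scan its $x$-strip and collect the records of the cell in batches of $M$, the last possibly smaller. Process each batch before collecting the next:
   - (a) Initialize the quadrant sums of each member with the four corner totals.
   - (b) Read the cross in chunks of at most $M$ records, taking each record once. Apply the dyadic scheme to the union of the batch and the chunk, with weight zero outside the chunk. Add the results to the sums of the batch members.
   - (c) Deliver these sums and discard the batch.

**Algorithm 2: The statistic with $O(M)$ words.**

**Inputs:** Presorted data and $M\le q=\lceil\sqrt n\rceil$.
**Output:** $\Omega_n$.

The *moments* of a set of records are its sums of $1,x_j,y_j,x_jy_j$. They give the sum of $(x_i-x_j)(y_i-y_j)$ over the set in constant time.

1. Cut the $x$-list into at most $q$ slabs of at most $q$ records. Cut each slab into at most $\lceil q/M\rceil$ batches of at most $M$ consecutive records. Collect the slabs into at most $\lceil q/M\rceil$ groups of at most $M$ consecutive slabs. Set an accumulator to zero.
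2. For $g=1,\dots,\lceil q/M\rceil$, pass over the $x$-list and do the following in each slab.
   - (a) Store batch $g$, if it exists. Add the sum of $a_{ij}b_{ij}$ over its unordered pairs, using the algorithm of Huo and Székely.
   - (b) Sort the batch by $y$ and form the moments of its prefixes.
   - (c) For each later record $i$ of the slab, locate $y_i$ in the batch by binary search. Add $\sum_{j\in\text{batch}}(x_i-x_j)|y_i-y_j|$.
3. For each group, pass over the $y$-list. Ignore records to the left of the group. Treat each slab of the group as a class, and all records to its right as one last class. Keep the moments of the records already seen, by class, in a binary tree of partial sums. On reading record $i$, add the sum of $(x_i-x_j)(y_i-y_j)$ over earlier records in classes to its left, and subtract the sum over those in classes to its right. Then insert record $i$.
4. Let $P$ be twice the accumulator. Return (2.1), with $Q,a_{\cdot\cdot},b_{\cdot\cdot}$ collected during the first pass.

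## Appendix B. Proofs

*Proof of Lemma 3.1.* Put $P_i=\sum_ja_{ij}b_{ij}$. Deleting observation $i$ replaces $P$ by $P-2P_i$, $a_{\cdot\cdot}$ by $a_{\cdot\cdot}-2a_{i\cdot}$, and $b_{\cdot\cdot}$ by $b_{\cdot\cdot}-2b_{i\cdot}$. It replaces $Q$ by
$$\sum_{j\ne i}(a_{j\cdot}-a_{ij})(b_{j\cdot}-b_{ij})=Q-a_{i\cdot}b_{i\cdot}+P_i-\sum_j(a_{ij}b_{j\cdot}+a_{j\cdot}b_{ij}).$$
Insert these in (2.1) for sample size $n-1$, and multiply by $(n-1)(n-3)(n-4)$. ∎

*Proof of Lemma 3.2.* By (2.1),
$$F=(n-1)(n-2)P-2(n-1)Q+a_{\cdot\cdot}b_{\cdot\cdot},$$
which is an integer. Let $\mu$ be the counting measure of the sample. The last term is constant, $Q=\int\rho(u)\rho(v)\,d\mu$ is linear in $\mu$, and $P$ is quadratic in $\mu$.

Switching a pair with box $[u,u']\times[v,v']$ adds $\pm(\delta_u-\delta_{u'})\otimes(\delta_v-\delta_{v'})$ to $\mu$. For two intervals $[u,u']$ and $[w,w']$,
$$|u-w|-|u-w'|-|u'-w|+|u'-w'|=-2\,\mathrm{length}([u,u']\cap[w,w']).$$
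Apply this in each coordinate. The cross term of two switches in $P$ is $\pm2\cdot2\cdot2$ times the common area of their boxes. ∎

*Proof of Lemma 5.1.* Cut a set that is not spread at its $r$ largest gaps. This covers it by $r+1$ intervals containing at most $m+r\le2m$ integers in total. There are at most $n^{2(r+1)}$ such unions of intervals.

For two fixed unions $U,V$, the probability that $U\times V$ contains at least $k$ observations is at most
$$\binom{2m}{k}\Big(\frac{2m}n\Big)^k\le\Big(\frac{4em^2}{kn}\Big)^k\le2^{-k}.$$
The union bound gives $n^{4(r+1)}2^{-k}\le n^{4-r}\le1/n$. ∎

For Lemma 5.2 we need a version, for permutations, of the spectral bound for the inner product function (see Chor and Goldreich 1988). Let $\omega$ be a primitive cube root of unity. Let $|U|=|V|=N$ and $f:U\times V\to\mathbb Z_3$. Call a pair $\{u,u'\}\subset U$ *active* if
$$f(u,v)-f(u',v)-f(u,v')+f(u',v')\ne0\tag{B.1}$$
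for at least $N^2/13$ ordered pairs $(v,v')\in V^2$.

**Lemma B.1.** Suppose there are $p\le N/104$ disjoint active pairs. Let $x$ and $y$ be independent uniform bijections from a set of $N$ labels to $U$ and $V$. For every rectangle $\mathcal R$,
$$\Big|\mathbb E\Big[\mathbf 1_{\mathcal R}\,\omega^{\sum_if(x_i,y_i)}\Big]\Big|\le e^{-p/200}.$$

*Proof.* Given $x$, each active pair identifies two labels. For $s,t\in\{0,1\}^p$, form $x^s$ by exchanging the $x$-values of the $a$th pair of labels whenever $s_a=1$. Form $y^t$ by exchanging their $y$-values whenever $t_a=1$. For fixed $s,t$, the map $(x,y)\mapsto(x^s,y^t)$ is a bijection. We may therefore replace $(x,y)$ by $(x^s,y^t)$ in the expectation and average over $s,t$ first.

Fix $x,y$, and let $\Delta_a$ be the left side of (B.1) at the values of the $a$th pair of labels. The indicator of $\mathcal R$ is a function of $s$ times a function of $t$. Up to a constant of modulus one, the remaining factor is the $(s,t)$ entry of
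$$\bigotimes_{a=1}^p\begin{pmatrix}1&\omega^{-\Delta_a}\\ \omega^{-\Delta_a}&1\end{pmatrix}.$$
A factor has operator norm 2 if $\Delta_a=0$, and $\sqrt3$ otherwise. The average over $s,t$ thus has modulus at most $(\sqrt3/2)^Z$, where $Z$ counts the nonzero $\Delta_a$.

Now condition on $x$ and expose the $y$-values one pair at a time. At most $2p$ values have been used at any point. They exclude at most $4pN\le N^2/26$ ordered pairs. Each $\Delta_a$ is therefore nonzero with conditional probability at least $1/26$, and
$$\mathbb E(\sqrt3/2)^Z\le\Big(1-\frac{1-\sqrt3/2}{26}\Big)^p\le e^{-p/200}.\qquad∎$$

*Proof of Lemma 5.2.* Both kinds of output are symmetric in the two variables, so assume that the $x$-ranks are spread. Write the specified points as $(u_j,v_j)$, with $u_1<\dots<u_k$. Let $\mathcal C\supseteq\mathcal R$ be the event that the specified observations have these ranks. Given $\mathcal C$, the other $N=n-k$ observations are described by independent uniform bijections onto the unused ranks $U$ and $V$.

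On $\mathcal C$, the $j$th output $O_j$, meaning $L_{i_j}$ or $\gamma_{i_j}(\{1\})$, equals an integer constant plus $\sum_i\phi_j(x_i,y_i)$. The sum runs over the other observations. For $L$,
$$\phi_j(u,v)=(n-2)|u-u_j||v-v_j|-|u-u_j|\rho(v)-\rho(u)|v-v_j|,$$
and for $\gamma$,
$$\phi_j(u,v)=\mathrm{sgn}(u-u_j)\,\mathrm{sgn}(v-v_j).$$
We may assume that the $z_j$ are integers. Equality implies congruence modulo 3, so
$$\mathbf 1\{O_j=z_j\text{ for all }j\}\le3^{-k}\sum_{t\in\mathbb Z_3^k}\omega^{\sum_jt_j(O_j-z_j)}.\tag{B.2}$$

Put $f_t=\sum_jt_j\phi_j\bmod3$. We claim that $f_t$ has $\lceil m/7\rceil$ disjoint active pairs for all but a fraction $e^{-2r/9}$ of the vectors $t$.

*Step 1: a random step function.* Let $\epsilon_j(u)=1$ for $u\ge u_j$ and $\epsilon_j(u)=-1$ otherwise. Put $g(u)=\sum_jt_j\epsilon_j(u)\in\mathbb Z_3$ and $g_j=g(u_j)$. Then $g=g_j$ on $[u_j,u_{j+1})$. We have $g_j-g_{j-1}=2t_j$ for $j\ge2$, and $g_1+g_k=2t_1$. Hence, for uniform $t$, the values $g_1,\dots,g_k$ are independent and uniform.

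Set $g_*=0$ in the case of $L$, and $g_*=g_k$ in the case of $\gamma$. In either case the indicators $\xi_j=\mathbf 1\{g_j\ne g_*\}$, $j<k$, are independent with mean $2/3$.

We have $\sum_{j<k}\min(u_{j+1}-u_j,\,m/r)\ge m$. This is immediate if $r$ gaps are at least $m/r$, and otherwise it follows from the definition of a spread set. Choose weights $0\le w_j\le\min(u_{j+1}-u_j,\,m/r)$ with sum $m$. Then $\sum w_j^2\le m^2/r$, and the inequality of Hoeffding (1963) gives
$$\Pr\Big(\sum_jw_j\xi_j\le m/3\Big)\le\exp\Big(-\frac{2(m/3)^2}{m^2/r}\Big)=e^{-2r/9}.$$
For every other $t$, at least $m/3$ integers $u\in[u_1,u_k)$ satisfy $g(u)\ne g_*$. Fix such a $t$, and call these integers *marked*.

*Step 2: active pairs for $L$.* Let $u$ be marked, with $u,u+1\in U$, and put $\psi(v)=f_t(u+1,v)-f_t(u,v)$. If $v+1\le n/4$, then $v+1$ lies below every $v_j$. By (2.2),
$$\psi(v+1)-\psi(v)=-2(v-1)g(u)+(2u-n)\sum_jt_j.$$
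Since $g(u)\ne0$, two successive differences cannot both vanish. So $\psi$ is nonconstant on each of $\lfloor n/12\rfloor$ disjoint triples of consecutive integers in $[1,n/4]$, all of which lie in $V$.

For every $v'\in V$, each triple contains a $v$ with $\psi(v)\ne\psi(v')$. This gives at least $N\lfloor n/12\rfloor\ge N^2/13$ ordered pairs satisfying (B.1), so $\{u,u+1\}$ is active. The requirement $u,u+1\in U$ removes at most $2k$ marked integers. Keeping the more frequent parity leaves at least $(m/3-2k)/2\ge\lceil m/7\rceil$ disjoint active pairs, by (5.1).

*Step 3: active pairs for $\gamma$.* For $u\in U$ we have $f_t(u,v)=-g(u)$ when $v\le n/4$, and $f_t(u,v)=g(u)$ when $v>3n/4$. Every $u'>3n/4$ has $g(u')=g_k$. A marked $u\in U$ and such a $u'$ therefore satisfy (B.1) for at least $2\lfloor n/4\rfloor^2\ge N^2/13$ ordered pairs. By (5.1), we can match $\lceil m/7\rceil$ marked elements of $U$ to distinct ranks above $3n/4$. This proves the claim.

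*Step 4: conclusion.* Multiply (B.2) by $\mathbf 1_{\mathcal R}$ and take expectations given $\mathcal C$. The exceptional vectors $t$ contribute at most $e^{-2r/9}\Pr(\mathcal R\mid\mathcal C)$. Since $\lceil m/7\rceil\le N/104$, Lemma B.1 bounds the contribution of the others by $e^{-m/1400}\le2^{-\eta m}$. Multiplying by $\Pr(\mathcal C)$ completes the proof. ∎

*Proof of Lemma 5.5.* For $1\le a,b\le d$, block $(a,b)$ has the odd region
$$(X_{4a-3}\cup X_{4a-1})\times(Y_{4b-3}\cup Y_{4b-1})$$
and the even region
$$(X_{4a-2}\cup X_{4a})\times(Y_{4b-2}\cup Y_{4b}).$$
Call the block *ready* if each of its two regions contains exactly two observations, lying in different $x$-slabs and different $y$-slabs. Let $Z$ be the number of ready blocks.

*Step 1: many blocks are ready.* Form the table of counts whose rows are the selected $x$-slabs and one class for all other $x$-ranks, with columns defined in the same way. Compare it with a table of independent Poisson entries, each with mean equal to its row size times its column size divided by $n$. Conditioned on the correct margins, the Poisson table has the same law as the actual one. Indeed, both laws are proportional to the reciprocal of the product of the factorials of the entries.

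The Poisson total equals $n$ with probability at least $1/(n+1)$. Given this total, the row sums and column sums are independent multinomial vectors. Each has an integer mean vector, which is a mode, and each has at most $(n+1)^{4d+1}$ possible values. The conditioning event thus has probability at least $(n+1)^{-8d-3}$.

Before conditioning, the blocks are ready independently, each with probability $(2\lambda^2e^{-4\lambda})^2$, where $\lambda=\ell^2/n\in[1/2,1]$. Hoeffding's inequality gives an absolute constant $c_3>0$ such that, for the actual sample,
$$\Pr(Z<c_3d^2)\le(n+1)^{8d+3}e^{-2c_3d^2}\le e^{-c_3d^2}.\tag{B.3}$$
The last step uses $d\ge n^{1/4}$.

*Step 2: a partition of the samples.* Switching the pair in either region of a ready block preserves the set of ready blocks and all their pairs. These switches commute. They divide the samples into classes indexed by $(s,t)\in\{0,1\}^Z\times\{0,1\}^Z$, where $s$ records the odd switches and $t$ the even ones. The law within a class is uniform.

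An odd switch changes list entries only in odd slabs, and an even switch only in even slabs. Within a class, $\mathcal E$ is therefore a product set in $(s,t)$.

The two boxes of a ready block overlap in positive area, because their slabs interlace in both coordinates. Boxes from different blocks are disjoint. By Lemma 3.2, within a class,
$$F=\alpha(s)+\beta(t)+\sum_{j=1}^Zw_js_jt_j$$
for some functions $\alpha,\beta$ and nonzero integers $w_j$.

*Step 3: the estimate within a class.* Let $z'=n(n-1)(n-2)(n-3)z$, which we may assume is an integer. Then
$$\mathbf 1\{F=z'\}=\int_0^1e^{2\pi\mathrm i\theta(F-z')}\,d\theta.$$
For each $j$, the set of $\theta$ for which $\theta w_j$ is within $1/16$ of an integer has measure $1/8$. By Markov's inequality, the set of $\theta$ for which this happens for more than half of the indices has measure at most $1/4$. It contributes at most $\frac14\Pr(\mathcal E\mid\text{class})$ to $\Pr(\mathcal E,F=z'\mid\text{class})$.

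For any other $\theta$, absorb the phases of $\alpha$ and $\beta$ into the indicators of the two factors of $\mathcal E$. The remaining matrix is
$$\bigotimes_{j=1}^Z\begin{pmatrix}1&1\\1&e^{2\pi\mathrm i\theta w_j}\end{pmatrix}.$$
Its $j$th factor has squared norm $2+2|\cos\pi\theta w_j|$. Every factor thus has norm at most 2, and at least half have norm at most $2\cos(\pi/32)$. It follows that
$$\Pr(\mathcal E,F=z'\mid\text{class})\le\tfrac14\Pr(\mathcal E\mid\text{class})+\big(\cos(\pi/32)\big)^{Z/2}.$$
Averaging over the classes and applying (B.3) proves the lemma. ∎
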